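# Small Pools Are Optimal: The Complexity of Fair Policy Optimization in Major-Minor Weakly Coupled Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how hard it is to control a large population fairly when its members share resources and respond to a common random state. The model is the major-minor weakly coupled Markov decision process (M2WCMDP) with an exogenous major state. Let $L$ be the instance size and $\beta$ the smallest budget per participant. We prove that the population can be split at random into separately run pools of $O(\log(L/\varepsilon)/(\beta\varepsilon^2))$ members, so that every participant keeps a $1-\varepsilon$ fraction of its value under any given policy. For fixed $\beta$, this yields a quasi-polynomial approximation scheme for heterogeneous participants and concave fairness measures. We then prove matching lower bounds. They hold in the limit of infinitely many identical restless bandit arms that observe one common fair coin per period. Under the exponential time hypothesis, the running time of the scheme is essentially optimal, and the best approximation ratio achievable in polynomial time is exactly $\beta$. If $\beta$ may be inverse polynomial, it is PSPACE-complete to tell whether almost all arms or almost none can be served. Without the coin, the same limit is a linear program.

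## 1 Introduction

Maintenance planning, inventory control and fleet management all ask an operator to divide limited resources among many units, period after period. Weakly coupled Markov decision processes (WCMDPs) are the standard model for such problems (Hawkins, 2003; Adelman and Mersereau, 2008). They are hard to solve exactly (Papadimitriou and Tsitsiklis, 1999), but they become easy at scale. As the population grows, its state distribution becomes deterministic, and a small linear program (LP) gives an asymptotically optimal policy (Brown and Zhang, 2025).

In practice, the units also respond to something they have in common, such as weather or demand. Tu et al. (2026) model this through a major sub-MDP that affects all the minor sub-MDPs, and they evaluate policies by a fairness measure. For identical participants, they reduce the fair problem to a utilitarian problem on state counts. They solve that problem by deep reinforcement learning, without a performance guarantee, and leave heterogeneous populations open.

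This raises the question of whether such systems also become easy at scale. The two known routes are exponential. The count MDP grows exponentially with the number of minor states. The fluid relaxation of Brown and Zhang (2022) is asymptotically optimal for an exogenous major state, but it has constraints for every history of that state. We settle the question for exogenous major states, and show that the answer is governed by the budget per participant.

Our first contribution is a reduction to small populations (Theorem 1). Random pools of logarithmic size, each with a proportional share of the budget, lose an arbitrarily small fraction of every participant's value. Participants may all be different, and no mixing assumption is needed.

Our second and main contribution is that this reduction cannot be substantially improved (Theorem 2). The table summarizes the results for identical participants and fixed accuracy $\varepsilon$. ETH stands for the exponential time hypothesis.

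| Budget $\beta$ | Achievable | Lower bound, even as $N\to\infty$ |
|---|---|---|
| constant | ratio $\beta-1/N$ in polynomial time; ratio $1-\varepsilon$ in time $\exp O(\log^2L)$ | any constant ratio above $\beta$ needs time $\exp(\log^{2-o(1)}L)$ under ETH |
| at least $(\log L)^{-c}$ | ratio $1-\varepsilon$ in time $\exp O(\log^{2+c}L)$ | ratio $0.9$ needs time $\exp(\log^{2+c-o(1)}L)$ under ETH |
| at least $1/L$ | ratio $1-\varepsilon$ in polynomial space | every constant ratio is PSPACE-hard |

The hard instances have one resource, two actions, a constant budget, and a fair coin as major state. The lower bounds therefore apply to the general M2WCMDP and to every fairness measure. They rule out a polynomial-time analogue of the classical fluid theory. They also limit policy networks of polynomial size, however these are trained (Corollary 3).

*Paper structure.* Section 2 defines the model. Section 3 presents the pooling reduction, and Section 4 the lower bounds. Section 5 concludes. The electronic companions review related work and contain the proofs.

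## 2 Fairness-Aware M2WCMDPs with an Exogenous Major State

**Notation.** We write $[N]=\{1,\dots,N\}$. Vector inequalities are componentwise, and $\mathbf 1$ is the all-ones vector.

### 2.1 Model Formulation

The major state $s^0_t$ is an uncontrolled Markov chain on a finite set $\mathcal S^0$. Its history is $h_t=(s^0_0,\dots,s^0_t)$. Participant $i\in[N]$ has finite state and action sets $\mathcal S^i$ and $\mathcal A^i$, a kernel $p^i(\cdot\mid s^0,s,a)$, and rewards $r^i(s^0,s,a)\in[0,1]$. Initial states are independent, and transitions are independent given the current states and actions.

There are $K$ resources. Action $a$ in state $s$ uses $d^i_k(a\mid s)\in[0,1]$ units of resource $k$. As in Tu et al. (2026), each participant has a *fallback* action that uses nothing. A feasible policy may be randomized and history dependent, and must satisfy almost surely

$$\sum_{i=1}^N d^i_k(a^i_t\mid s^i_t)\le N\,b_k(s^0_t)\qquad\text{for all }k,t. \tag{1}$$

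We assume that $\beta:=\min\{1,\min_{k,s^0}b_k(s^0)\}$ is positive. The discount factor is $\gamma\in(0,1)$, and $H:=1/(1-\gamma)$. Participant $i$ has value $V^i(\pi):=\mathbb E_\pi\sum_t\gamma^t r^i(s^0_t,s^i_t,a^i_t)$, and $\boldsymbol V(\pi)$ is the vector of these values.

All data are rational and given in tables, with identical sub-MDPs written once. The *size* $L$ is the number of bits in this description plus $\lceil H\rceil+\lceil1/\beta\rceil$. It does not count $N$.

### 2.2 Fair Optimization Problem

**Definition 1 ($\rho$-fairness; Tu et al., 2026).** A fairness measure is a monotone, concave, permutation-invariant function $\rho:\mathbb R_+^N\to\mathbb R$ with $\rho[c\mathbf 1]=c$ for all $c\ge0$.

Examples are the mean, the minimum, generalized Gini functions and the geometric mean. We leave out the platform's reward, which is a constant when it depends only on the exogenous state. The normalized optimum is

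$$v_N:=(1-\gamma)\sup_{\pi\text{ feasible}}\rho[\boldsymbol V(\pi)].$$

An instance is *symmetric* if all participants have the same data. In that case $v_N$ is the same for every $\rho$, and equals the utilitarian optimum (Tu et al., 2026, Theorem 1).

**Example 1 (Coin bandit).** A coin bandit is a symmetric instance with the following properties.

- The major states are independent fair coins.
- The actions are passive ($0$) and active ($1$), and at most $\beta N$ participants may be active in each period.
- A participant's next state is a deterministic function of the coin, its state and its action.
- Rewards lie in $\{0,1\}$ and depend only on the minor state. □

## 3 Reduction to Small Pools

### 3.1 Relaxed Profiles and Pooled Policies

An *individual policy* is a randomized rule for one participant that sees only the major history and that participant's own history.

**Definition 2 (Relaxed profile).** Individual policies $\psi=(\psi^1,\dots,\psi^N)$ form a relaxed profile if, almost surely,

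$$\sum_{i=1}^N\mathbb E_{\psi^i}\big[d^i_k(a^i_t\mid s^i_t)\,\big|\,h_t\big]\le N\,b_k(s^0_t)\qquad\text{for all }k,t. \tag{2}$$

This is a form of the dynamic fluid relaxation of Brown and Zhang (2022). We use it only in the analysis.

**Lemma 1 (Relaxation).** *For every feasible policy $\pi$, there is a relaxed profile $\psi$ with $\boldsymbol V(\psi)=\boldsymbol V(\pi)$.*

**Definition 3 (Pooled policy).** Let $n\le N$. A pooled policy of order $n$ first splits the participants uniformly at random into $\lfloor N/n\rfloor$ pools whose sizes differ by at most one. Each pool $G$ then follows a policy $\pi_G$ that observes only the major state and the members of $G$, and that respects the budgets $|G|\,b_k(s^0_t)$.

Pool sizes lie in $[n,2n)$, and every pooled policy is feasible. The next theorem shows that pools need no coordination beyond watching the same major state. See Companion B for the proofs of this section.

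**Theorem 1 (Pooling Reduction).** *There is an absolute constant $C$ with the following property. Let $\varepsilon\in(0,1)$ and*

$$N\ \ge\ n\ \ge\ n_\varepsilon:=\Big\lceil \frac{C\ln(L/\varepsilon)}{\beta\varepsilon^2}\Big\rceil .$$

*For every relaxed profile $\psi$, there is a pooled policy $\pi'$ of order $n$ with $\boldsymbol V(\pi')\ge(1-\varepsilon)\boldsymbol V(\psi)$. By Lemma 1, the same holds with any feasible policy in place of $\psi$.*

### 3.2 Approximation Scheme and Transfer Across Population Sizes

**Corollary 1 (Approximation scheme).** *For every $N$ and $\rho$, a feasible policy with welfare at least $(1-\varepsilon)$ times the optimum is obtained by maximizing $\rho$ over a linear image of an explicit polytope of size $(L+N)^{O(n_\varepsilon)}$. For generalized Gini functions, including the mean and the minimum, this is an LP.*

For a symmetric instance, call an individual policy $\psi$ *admissible* if $\mathbb E_\psi[d_k(a_t\mid s_t)\mid h_t]\le b_k(s^0_t)$ for all $k,t$. Let $v_\infty$ be the supremum of $(1-\gamma)V(\psi)$ over admissible policies.

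**Corollary 2 (Transfer).** *In a symmetric instance, $v_N\le v_\infty$ for every $N$, and $v_N\ge(1-\varepsilon)v_\infty$ for every $N\ge n_\varepsilon$. In particular $v_N\to v_\infty$, and $v_\infty$ can be approximated within ratio $1-\varepsilon$ in time $L^{O(n_\varepsilon)}$.*

One can therefore solve the count MDP for a small population and run copies of its solution in any larger one. Tu et al. (2026) observe a similar transfer in experiments, using count proportions instead of copies.

There is also a trivial polynomial-time policy. Choose $\lfloor\beta N\rfloor$ participants at random, let each follow its unconstrained optimal policy, and let the others fall back. Every participant gets at least $\beta-1/N$ times its value under any feasible policy. We call this the *lottery policy*.

**Remark 1.** Exogeneity cannot be dropped from Corollary 1, unless NP has quasi-polynomial algorithms. Give one participant to each clause of a 3CNF formula, and let a major action in period $t$ set variable $t$. Once all variables are set, pay the participants whose clauses hold. Even without resource constraints, it is then NP-hard to approximate the mean value within any constant ratio above $7/8$ (Håstad, 2001).

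## 4 Optimality of the Pooling Reduction

### 4.1 Lower Bounds

We use ETH in the form that satisfiability of 3CNF formulas with $m$ clauses cannot be decided in time $2^{o(m)}$ (Impagliazzo et al., 2001).

**Theorem 2 (Hardness of the Large-Population Limit).** *The following statements hold for coin bandits.*

1. *Fix a rational $\beta\in(0,1)$ and $\varepsilon,\eta>0$. Under ETH, no algorithm running in time $\exp((\log L)^{2-\eta})$ distinguishes $v_\infty\ge1-\varepsilon$ from $v_\infty\le\beta+\varepsilon$ on instances with budget $\beta$.*
2. *Fix $c,\eta>0$. Under ETH, no algorithm running in time $\exp((\log L)^{2+c-\eta})$ distinguishes $v_\infty\ge0.9$ from $v_\infty\le0.8$ on instances with $\beta\ge(\log L)^{-c}$.*
3. *Fix $\varepsilon\in(0,1/2)$. Distinguishing $v_\infty\ge1-\varepsilon$ from $v_\infty\le\varepsilon$ is PSPACE-complete.*

By Corollary 2, the same gaps hold for $v_N$, up to a factor $1-\varepsilon$, whenever $N\ge n_\varepsilon$. Part 1 shows that the lottery policy has the best ratio achievable in polynomial time. Parts 1 and 2 match the running time in Corollary 2.

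In contrast, suppose that there is a single major state. Then admissibility is one linear constraint per period and resource. Truncating the horizon gives $v_\infty$ within additive error $\varepsilon$ from an LP of size polynomial in $L$ and $\log(1/\varepsilon)$.

### 4.2 The Hard Instances

A large population gives the controller two ways around a reduction. It can mix strategies, and it can sacrifice a few participants to free the budget for the rest. Our construction withstands both.

Each participant acts as the verifier of an interactive proof, with the controller as prover. The verifier needs old coins, which one participant cannot remember. The population can, because each member stores a few symbols of an error-correcting encoding of them. Participants cannot compare notes, but they do compete for the budget. We arrange that their final records are spread evenly when the statement is true, and are crowded together when it is false.

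**Definition 4 (Narrow protocol).** A narrow protocol consists of a finite memory set $\mathcal Y$, an initial element, an accepting subset, and a fixed list of steps. Each step updates the memory through its own table $\mathcal Y\times\{0,1\}\to\mathcal Y$. The input bit of a step is of one of three kinds:

- a *message*, chosen by a prover who has seen all earlier coins;
- a fresh fair *coin*;
- a *look-up* of a prescribed earlier coin.

The protocol has error $\delta$ for a statement $\Phi$ if two conditions hold. When $\Phi$ is true, some prover always reaches acceptance. When $\Phi$ is false, no prover does so with probability above $\delta$.

The classical sum-check protocols have this form.

**Lemma 2 (Narrow protocols).** *Fix $\delta>0$. The satisfiability of a 3CNF formula with $m$ clauses has a narrow protocol with error $\delta$, $|\mathcal Y|=m^{O(1)}$, and $O(m\log m)$ steps. The truth of a quantified 3CNF formula has one with $|\mathcal Y|=m^{O(1)}$ and $m^{O(1)}$ steps. Both have at least $m$ look-ups and can be built in polynomial time.*

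**Parameters.** Fix such a protocol for $\Phi$, with error $\delta\le1/25$ and $R$ look-ups. Put $e=\lceil\log_2(R/\delta)\rceil$, and choose integers $B,D\ge2$ with $B^D\ge R$. Let $\mathbb F$ be the smallest field of characteristic two with $|\mathbb F|\ge(e+2BD)/\delta$. Let $\mathrm{Tr}:\mathbb F\to\mathbb F_2$ be its trace, and fix $I\subset\mathbb F$ with $|I|=B$. For an integer $M$, define the sets of *locations* and *records* by

$$\Lambda=\mathbb F^{D+2},\qquad \Omega=(\Lambda\times\{0,1\})^M.$$

Finally, choose a budget $\beta$ and a list $\mathcal C$ of subsets of $\Omega$, called *slots*, such that

$$|C|\le\beta|\Omega|\qquad\text{for all }C\in\mathcal C. \tag{3}$$

**States.** A minor state consists of a clock and some registers. There are also two absorbing states, *dropped* and *served*. Only the served state pays, at rate $1$.

Initially, a participant holds a *turn* $\tau\in[\lceil1/\beta\rceil]$. For each $j\in[M]$, it also holds a *role* $\theta_j\in\{0,1\}$ and a *seed* $\sigma_j\in\Lambda$. All of these are uniform and independent.

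The dynamics use two operations. *Reading a coin* takes one period, in which the action is ignored. *Receiving a bit* takes $\lceil1/\beta\rceil$ periods, and the bit is the participant's action in the $\tau$-th of them. The other actions and the coins of those periods are ignored. Field elements and polynomials are read or received bit by bit.

**Phase 1: the proof.** The participant runs the protocol, receiving the messages and reading the coins. Let $\xi_{(l)}$ be the coin requested by look-up $l\in[R]$. In place of that look-up, the participant does three things, in order:

1. It receives a guess $\hat\xi_{(l)}$ and feeds it to the protocol.
2. It reads $e$ further coins, which form a vector $\lambda_l\in\mathbb F_2^e$.
3. It adds $\hat\xi_{(l)}\lambda_l$ to a register $u\in\mathbb F_2^e$ that starts at zero.

It is dropped if the protocol does not accept. Correct guesses would give $u^*:=\sum_l\xi_{(l)}\lambda_l$.

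For $v\in\mathbb F_2^e$ and $z\in\mathbb F$, write $\langle v\rangle_z=\sum_{k=0}^{e-1}v_kz^k$. Assign distinct points of $I^D$ to the look-ups. Let $\chi_l$ be the polynomial on $\mathbb F^D$, of degree below $B$ in each variable, that is $1$ at the point of look-up $l$ and $0$ elsewhere on $I^D$. Define

$$P(x)=\sum_l\xi_{(l)}\chi_l(x),\qquad Q_z(x)=\sum_l\langle\lambda_l\rangle_z\,\chi_l(x).$$

Then

$$\sum_{x\in I^D}P(x)Q_z(x)=\langle u^*\rangle_z. \tag{4}$$

The coins of Phase 1 thus determine a *word* $w:\Lambda\to\mathbb F_2$, given by

$$w(z,x,\varphi)=\mathrm{Tr}\big(\varphi\,P(x)Q_z(x)\big).$$

For fixed $(z,x)$, both $P(x)$ and $Q_z(x)$ are linear in the coins, with coefficients known in advance. The participant accumulates these two sums for each of its seeds as the coins arrive. At the end of Phase 1 it therefore knows every $w(\sigma_j)$, whatever the controller has done.

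**Phase 2: the tests.** Tests $j=1,\dots,M$ are run in order. In each test, the participant first reads a field element. It then repeats $D$ times the following: receive a univariate polynomial of degree at most $2B-2$, and read a field element. It ends by reading one more field element.

Let $\zeta_j\in\Lambda$ be the list of the $D+2$ elements read. The location of the test is $\alpha_j=\sigma_j+\theta_j\zeta_j$. Its output $o_j\in\mathbb F_2$ depends on the role.

- If $\theta_j=0$, the participant ignores the polynomials and sets $o_j=w(\alpha_j)$.
- If $\theta_j=1$, it learns the coordinates $(z,x_1,\dots,x_D,\varphi)$ of $\alpha_j$ one at a time. It sets $y_0=\langle u\rangle_z$. On receiving the $k$-th polynomial $g_k$, it is dropped unless $\sum_{x'\in I}g_k(x')=y_{k-1}$. It then learns $x_k$ and sets $y_k=g_k(x_k)$. Finally, it sets $o_j=1+\mathrm{Tr}(\varphi\,y_D)$.

Its record is $\omega=(\alpha_j,o_j)_{j\in[M]}\in\Omega$.

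**Phase 3: the competition.** One period is assigned to each slot $C\in\mathcal C$. A participant with $\omega\in C$ is dropped unless it is active in that period. After the last slot, at time $T$, the remaining participants become served.

We set $\gamma=1-\delta/T$, so that $\gamma^T\ge1-\delta$. An individual policy then has normalized value $\gamma^T\,\mathbb P(\text{served})$.

The registers hold the protocol's memory, $u$, the turn, $O(D)$ field elements per test, and one polynomial at a time. Since $B,D\le m^{O(1)}$ in all our uses,

$$\log L=O\big(\log m+\log(1/\beta)+\log|\mathcal C|+(MD+B)\log|\mathbb F|\big). \tag{5}$$

Also $L\ge T\ge|\mathcal C|$. For the slots we use, the instance can be written down in time polynomial in $L$.

**Lemma 3 (True statements).** *If $\Phi$ is true, then $v_\infty\ge1-\delta$.*

For the converse, let $A_w(\omega)=\{\alpha_j:o_j=w(\alpha_j)\}$. Call a record *$w$-typical* if $|A_w(\omega)|\ge0.7M$. Say that $\mathcal C$ has *coverage* $\kappa$ if, for every $w:\Lambda\to\mathbb F_2$, there is a random slot that contains each $w$-typical record with probability at least $\kappa$.

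**Lemma 4 (False statements).** *If $\Phi$ is false and $\mathcal C$ has coverage $\kappa$, then*

$$v_\infty\le\frac\beta\kappa+2\delta+\exp(-M/600)+\frac{50M}{|\Lambda|}.$$

The three parts of Theorem 2 follow from three choices of slots. All proofs are in Companion C.

### 4.3 Consequence for Policy Networks

**Corollary 3 (No small policies).** *Unless $\mathrm{PSPACE}=\mathrm{MA}$, there is no constant $c>0$ and polynomial $q$ with the following property. Every coin bandit with $N\ge q(L)$ participants has a feasible policy of normalized welfare at least $c\,v_N$ whose actions in the first $H$ periods are computed by a randomized circuit of size $q(L+N)$.*

No bound on training time is assumed. Neither better training nor a more expressive sampler can therefore give a polynomial-size architecture a constant-factor guarantee on all M2WCMDPs.

## 5 Conclusion

We characterized the complexity of fair control in M2WCMDPs with an exogenous major state. Random pools of about $(\log L)/\beta$ participants are nearly optimal for all participants at once. Under ETH, no method is substantially faster than solving these pools, and no polynomial-time method improves on the ratio of a lottery. The difficulty comes from the common randomness, since it is present for identical participants and the utilitarian objective.

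Several questions remain. In our hard instances the coin enters the minor transitions. The problem may be easier when the major state only moves the budgets within a bounded ratio. We also do not know the optimal dependence on $\varepsilon$. Finally, in view of Remark 1, guarantees for major actions such as pricing will need structure specific to the application.

# Electronic Companions

## A Literature Review

**Weakly coupled MDPs.** Relaxing the budget to hold in expectation goes back to Whittle (1988), Hawkins (2003), and Adelman and Mersereau (2008). Recent work sharpens the resulting optimality gaps when there is no common randomness (Brown and Zhang, 2025; Hong et al., 2026). The closest work to ours is Brown and Zhang (2022). They introduce shared exogenous signals and prove that a history-dependent relaxation is asymptotically optimal, so the convergence in Corollary 2 is essentially theirs. To our knowledge, neither a quasi-polynomial scheme nor a hardness result for that limit was known. Cetin et al. (2025) obtain horizon-free running times for online packing with general correlations. Their setting has sparse columns and no controlled minor dynamics.

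**Sampling and partitioning.** Random partitioning is used for static allocation problems by Narayanan et al. (2021). Quasi-polynomial schemes based on logarithmic samples are familiar from Lipton et al. (2003). Anand et al. (2025) subsample local agents in a model with a global agent and no hard resource constraints. Theorem 1 uses these ideas for dynamic hard constraints, with a guarantee for each participant.

**Hardness of stochastic control.** Papadimitriou and Tsitsiklis (1999) prove that restless bandits are PSPACE-hard to solve exactly. Condon et al. (1997) and Papadimitriou et al. (2021) prove PSPACE-hardness of approximation for other stochastic problems. These reductions rely on indivisible decisions. Theorem 2 concerns the large-population limit, where decisions are divisible and the problem is convex.

**Interactive proofs.** The protocols in Lemma 2 are those of Lund et al. (1992), Shamir (1992) and Shen (1992). Checking reads through a running fingerprint follows the idea of Blum et al. (1994). The test in Phase 2 is a sum-check for an inner product, as in Aaronson and Wigderson (2009) and Cormode et al. (2011). The latter paper, and Goldwasser et al. (2015), use verifiers that need only one symbol of a low-degree encoding. The slots for parts 1 and 2 adapt the birthday repetition of Aaronson et al. (2014). What is new here is storing the encoding in a controlled population, and converting disagreement between its members into congestion.

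## B Proofs of Section 3

### B.1 Proof of Lemma 1

Let $\psi^i$ privately simulate the other $N-1$ participants under $\pi$, using the observed major states and the real states of participant $i$. It plays the action that $\pi$ assigns to $i$. The major chain is exogenous, so the major path and the trajectory of $i$ have the same joint law as under $\pi$. The values therefore agree, and (2) follows by taking conditional expectations in (1). □

### B.2 Proof of Theorem 1

Put $\eta=\varepsilon/3$, and let $W^i$ be the unconstrained optimal value of participant $i$. If $W^i=0$, there is nothing to prove for $i$. Otherwise, a positive reward can be reached in fewer than $|\mathcal S^0||\mathcal S^i|\le L$ steps. Every positive number in the input is at least $2^{-L}$, so $W^i\ge2^{-3L^2}$. Hence some $T$ polynomial in $L/\varepsilon$ satisfies

$$\gamma^TH\le\eta\beta W^i/2\qquad\text{whenever }W^i>0. \tag{6}$$

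For a large enough constant $C$, we have $n\beta\ge1$ and

$$2KT\exp(-\eta^2n\beta/2)\le\eta. \tag{7}$$

We mix two pool policies.

*Policy A.* Each member is enrolled independently with probability $1-\eta$. Enrolled members follow their policies $\psi^i$ with independent private randomness, and the others fall back. If the proposed actions would ever exceed a budget of the pool, all members fall back from that period on.

Consider the *ideal* trajectories, in which this stopping rule is ignored. They agree with the real ones until the first excess. Fix a participant $i$. Condition on the major path, on the size $n'\ge n$ of its pool, on its being enrolled, and on its ideal trajectory. Its $n'-1$ pool mates form a uniform subset of $[N]\setminus\{i\}$.

Fix $k$ and $t$, and write $b=b_k(s^0_t)$. Let $c_j$ be the $j$-th term of the sum in (2), and let $X$ be the total ideal consumption of the pool mates. Given the mates, their consumptions are independent, lie in $[0,1]$, and have means $(1-\eta)c_j$. By convexity, such a variable $Z$ satisfies $\mathbb E(1-\eta)^{-Z}\le1+\eta c_j$.

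Maclaurin's inequality states that the average product over subsets of a given size is at most the corresponding power of the mean. Together with (2), it gives

$$\mathbb E(1-\eta)^{-X}\le\Big(1+\frac{\eta Nb}{N-1}\Big)^{n'-1}\le\exp(\eta n'b),$$

where the last step uses $n'\le N$. An excess requires $X>n'b-1$. By Markov's inequality, its probability is at most

$$(1-\eta)^{n'b-1}\exp(\eta n'b)\le2\exp(-\eta^2n\beta/2).$$

By (7), the conditional probability of any excess before time $T$ is at most $\eta$. Rewards are nonnegative, so

$$V^i(A)\ge(1-\eta)^2\big(V^i(\psi)-\gamma^TH\big).$$

*Policy B.* A pool of size $n'$ picks $\lfloor\beta n'\rfloor\ge\beta n'/2$ members at random. They follow their unconstrained optimal policies, and the others fall back. This is feasible, and $V^i(B)\ge\beta W^i/2$.

Let each pool use B with probability $\eta$ and A otherwise. By (6), participant $i$ obtains at least

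$$(1-\eta)^3V^i(\psi)-\gamma^TH+\eta\beta W^i/2\ \ge\ (1-\varepsilon)V^i(\psi).\qquad\square$$

### B.3 Proofs of Corollaries 1 and 2

*Corollary 1.* If $N<n_\varepsilon$, treat the whole population as one pool, which loses nothing. Otherwise take $n=n_\varepsilon$. There are $N^{O(n)}$ possible pools, and each is an MDP of size $L^{O(n)}$.

The value vectors of a pool are the linear images of its discounted occupancy measures. These measures form an explicit polytope, and each yields a stationary policy (Puterman, 2005, Sections 5.5 and 6.9). Under a pooled policy,

$$V^i=\sum_{G\ni i}\mathbb P(G\text{ is a pool})\,V^i(\pi_G),$$

which is linear in the occupancy measures. We maximize $\rho$ over the product of the polytopes. The guarantee follows from Theorem 1, monotonicity, and the inequality $\rho[(1-\varepsilon)\boldsymbol V]\ge(1-\varepsilon)\rho[\boldsymbol V]$. That inequality holds by concavity and $\rho[\mathbf 0]=0$. Generalized Gini objectives have LP formulations of polynomial size (Ogryczak and Śliwiński, 2003). □

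*Corollary 2.* Take a feasible policy and its relaxed profile. Playing $\psi^i$ for a uniformly random $i$ is admissible and earns the mean value. Thus $v_N\le v_\infty$. Conversely, $N$ copies of an admissible policy form a relaxed profile, so Theorem 1 gives $v_N\ge(1-\varepsilon)v_\infty$ for $N\ge n_\varepsilon$. Finally, $v_{n_\varepsilon}$ is the value of an LP of size $L^{O(n_\varepsilon)}$. □

## C Proofs of Section 4

### C.1 Proof of Lemma 2

First make every variable occur at most three times. To do so, replace its occurrences by fresh copies, and join the copies and the original by a cycle of implications. In the quantified case, the copies are existential and innermost. The new formula has $m'=O(m)$ variables and $O(m)$ clauses. Let

$$\Psi=\prod_{\text{clauses}}\Big(1-\prod_{\text{literals }\ell}(1-\ell)\Big),$$

where a literal is $x$ or $1-x$. This polynomial has degree at most three in each variable. A verifier can evaluate it at a point made of earlier challenges by looking them up clause by clause and keeping a running product. This takes at least $m$ look-ups and needs memory for only $O(1)$ field elements.

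*Satisfiability.* Take the least $f$ with $2^f\ge3m'/\delta$. The prover names one of the first $m'+1$ primes above $2^f$, and a nonzero residue modulo that prime. The residue is claimed to equal the number of satisfying assignments. A positive number at most $2^{m'}$ is not divisible by all these primes, so an honest prover has a valid choice. The primes have $O(\log m)$ bits.

Now run the sum-check protocol of Lund et al. (1992) on $\Psi$. In each of $m'$ rounds, the prover sends a cubic $g$. The verifier checks that $g(0)+g(1)$ equals the current claim, draws a challenge from $\{0,\dots,2^f-1\}$, and takes the value of $g$ there as the new claim. At the end it evaluates $\Psi$. The error is at most $3m'/2^f\le\delta$. The memory holds $O(1)$ residues, and there are $O(m\log m)$ steps.

*Quantified formulas.* Use the protocol of Shen (1992) for $\Psi$, over a binary field of order $\Theta(m^2/\delta)$. It has $O(m^2)$ rounds, one for each quantifier or degree-reduction operator, in a fixed order. In each round the prover sends a polynomial $g$ of degree at most three, and the verifier checks it and draws a fresh challenge.

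The check involves only the current claim, $g(0)$, $g(1)$, and, for a degree reduction, the previous challenge for the same variable. That challenge is obtained by look-ups. The protocol ends by evaluating $\Psi$. Its error is at most three times the number of rounds divided by the field order, and its memory holds $O(1)$ field elements. □

### C.2 Proof of Lemma 3

Consider the following individual policy. In Phase 1 it sends the honest messages and correct guesses, so the protocol accepts and $u=u^*$. In a test with $\theta_j=1$, it sends

$$g^*_k(\cdot)=\sum_{x'_{k+1},\dots,x'_D\in I}(PQ_z)(x_1,\dots,x_{k-1},\,\cdot\,,x'_{k+1},\dots,x'_D). \tag{8}$$

By (4), all checks pass and $y_D=P(x)Q_z(x)$. Thus $o_j=w(\alpha_j)+\theta_j$ for both roles. In Phase 3 it is active exactly in the slots that contain its record. It is passive whenever its action is ignored. The participant is always served, so the normalized value is $\gamma^T\ge1-\delta$.

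It remains to check admissibility. In Phases 1 and 2, the participant is active only in its own turn. The turn is independent of the coins, so the conditional probability of being active is at most $1/\lceil1/\beta\rceil\le\beta$.

Given all the coins, the pairs $(\alpha_j,\theta_j)$ are independent and uniform, because the seeds and roles are. Since $o_j=w(\alpha_j)+\theta_j$, the record is uniform on $\Omega$. By (3), the conditional probability of being active in any slot is at most $\beta$. □

### C.3 Proof of Lemma 4

Fix an admissible individual policy. We first show that a participant who completes Phase 2 is likely to hold a $w$-typical record. We then show that few such participants can be served.

*Step 1: Phase 1 rarely ends with acceptance and $u=u^*$.* The policy defines a prover for the narrow protocol, who simulates the additional coins privately. Since $\Phi$ is false, the probability that all guesses are correct and the protocol accepts is at most $\delta$.

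Next consider the partial errors $\Delta_l=\sum_{l'\le l}(\hat\xi_{(l')}-\xi_{(l')})\lambda_{l'}$. If guess $l$ is wrong, then $\Delta_l$ is uniform on $\mathbb F_2^e$ given the past, because $\lambda_l$ is read after the guess. The final error $u-u^*$ equals $\Delta_l$ for the last wrong guess $l$. Hence the probability that some guess is wrong and $u=u^*$ is at most $R2^{-e}\le\delta$. The two cases together have probability at most $2\delta$.

*Step 2: if $u\ne u^*$, most tests agree with $w$.* Consider a test with $\theta_j=1$, and condition on everything before it. Each coordinate of $\alpha_j$ is uniform and independent of the past when it is learned. Put $y^*_0=\langle u^*\rangle_z$ and $y^*_k=g^*_k(x_k)$, with $g_k^*$ as in (8).

Since $u\ne u^*$, we have $y_0=y_0^*$ with probability at most $e/|\mathbb F|$. If $y_{k-1}\ne y^*_{k-1}$ and the $k$-th check passes, then $g_k\ne g_k^*$. In that case $y_k=y^*_k$ with probability at most $2B/|\mathbb F|$. So the participant passes all checks with $y_D=y^*_D$ with probability at most $(e+2BD)/|\mathbb F|\le\delta$.

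If $y_D\ne y^*_D$, then $\mathrm{Tr}(\varphi(y_D-y_D^*))$ is a fair bit. Moreover, $o_j\ne w(\alpha_j)$ exactly when $\mathrm{Tr}(\varphi y_D)=\mathrm{Tr}(\varphi y_D^*)$. The test is therefore completed with $o_j\ne w(\alpha_j)$ with probability at most $(1+\delta)/2$. A test with $\theta_j=0$ always has $o_j=w(\alpha_j)$.

Let $X_j$ indicate that $u\ne u^*$ and that test $j$ is completed with $o_j\ne w(\alpha_j)$. We have shown that $X_j$ has conditional mean at most $\theta_j(1+\delta)/2$, given the roles and the past. The roles are independent fair bits. Hence $\sum_jX_j$ is stochastically dominated by a binomial variable with $M$ trials and success probability $(1+\delta)/4\le0.26$. By Hoeffding's inequality,

$$\mathbb P\Big(\sum_jX_j>0.29M\Big)\le\exp(-M/600).$$

*Step 3: few locations repeat.* The locations $\alpha_j$ do not depend on the policy, and they are independent and uniform. The expected number of tests that repeat an earlier location is at most $M^2/(2|\Lambda|)$. By Markov's inequality, this number exceeds $0.01M$ with probability at most $50M/|\Lambda|$.

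A record with at most $0.29M$ disagreements and at most $0.01M$ repeats is $w$-typical. Steps 1–3 therefore give

$$\mathbb P(\text{served},\ \omega\text{ not }w\text{-typical})\le2\delta+\exp(-M/600)+50M/|\Lambda|. \tag{9}$$

*Step 4: typical records are congested.* Condition on the major history $h$ through Phase 2, which determines $w$. A served participant with $\omega\in C$ was active in the period of $C$. Admissibility, averaged over the later coins, gives $\mathbb P(\text{served},\,\omega\in C\mid h)\le\beta$ for every slot $C$. Averaging over the random slot in the definition of coverage yields

$$\kappa\,\mathbb P(\text{served},\ \omega\text{ is }w\text{-typical}\mid h)\le\beta.$$

Combining this with (9) proves the lemma. □

### C.4 Proof of Theorem 2

Throughout, $m$ tends to infinity, and we may assume $\eta<1$.

In parts 1 and 2, we use the protocol for satisfiability. We take a large constant $D$ and $B=\lceil R^{1/D}\rceil$. Then $|\mathbb F|=\Theta(B)$, and

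$$B=m^{1/D+o(1)},\qquad|\Lambda|=m^{1+2/D+o(1)}.$$

The slots are indexed by the sets $E\subset\Lambda\times\{0,1\}$ of size $M$. Thus $|\mathcal C|=\binom{2|\Lambda|}{M}$. Let

$$\mathrm{hit}_E(\omega)=\#\{j:(\alpha_j,o_j)\in E\}.$$

For a uniform record, $\mathrm{hit}_E$ is binomial with mean $M^2/(2|\Lambda|)$.

Given $w$, the random slot is indexed by $E=\{(\alpha,w(\alpha)):\alpha\in J\}$, where $J$ is a uniform $M$-subset of $\Lambda$. For this choice,

$$\mathrm{hit}_E(\omega)\ge|J\cap A_w(\omega)|. \tag{10}$$

**Part 1.** Let $\nu$ be a large constant, put $M=\lceil\sqrt{\nu|\Lambda|}\rceil$, and define

$$C_E=\{\omega:\mathrm{hit}_E(\omega)\ge0.6\nu\}.$$

For a uniform record and large $m$, the mean and variance of $\mathrm{hit}_E$ are at most $0.55\nu$. Chebyshev's inequality gives $|C_E|/|\Omega|\le220/\nu$. So (3) holds once $\nu\ge220/\beta$.

For a $w$-typical record, the right side of (10) is hypergeometric. Its mean lies in $[0.7\nu,1.1\nu]$, and its variance is at most its mean. Chebyshev's inequality gives coverage $\kappa=1-110/\nu$.

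Choose $\nu$ large and $\delta$ small. Since $M\to\infty$ and $M/|\Lambda|\to0$, Lemmas 3 and 4 give $v_\infty\ge1-\varepsilon$ for satisfiable formulas and $v_\infty\le\beta+\varepsilon$ otherwise.

By (5), $\log L\le m^{1/2+1/D+o(1)}$. For large $D$, both $\log L$ and $(\log L)^{2-\eta}$ are $o(m)$. The stated algorithm would then decide satisfiability in time $2^{o(m)}$, contradicting ETH.

**Part 2.** Put $\delta=1/50$, $M=\lceil|\Lambda|^{1/(2+c)}\rceil$ and $\beta=M^2/(2|\Lambda|)$, so that $\beta\to0$. Define

$$C_E=\{\omega:\mathrm{hit}_E(\omega)\ge1\}.$$

A union bound gives (3). For a $w$-typical record, $J$ misses $A_w(\omega)$ with probability at most

$$(1-0.7M/|\Lambda|)^M\le\exp(-1.4\beta).$$

The coverage is thus $\kappa=1-\exp(-1.4\beta)$, and $\beta/\kappa\to1/1.4<0.72$. For large $m$, Lemmas 3 and 4 give $v_\infty\ge0.9$ for satisfiable formulas and $v_\infty\le0.8$ otherwise.

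We check the promise on $\beta$. We have $\beta\ge M^{-c}/2$. Also $\log L\ge\log|\mathcal C|\ge M\log(2|\Lambda|/M)$, so $(\log L)/M\to\infty$. Hence $\beta\ge(\log L)^{-c}$ for large $m$.

If $D\ge2+c$, then $B\le M$ for large $m$, and (5) gives

$$\log L=O(M\log m)\le m^{(1+2/D)/(2+c)+o(1)}.$$

For large $D$, this makes $(\log L)^{2+c-\eta}=o(m)$. The stated algorithm would again contradict ETH.

**Part 3.** Use the protocol for quantified 3CNF formulas, whose truth is PSPACE-complete. Let $M$ and $\delta$ be constants, and let $B=D\ge2$ be least with $D^D\ge R$. Then $D\log D=O(\log m)$ and $|\mathbb F|=O(D^2)$. It follows that $|\Omega|=m^{O(1)}$.

Take the singletons of $\Omega$ as slots, and put $\beta=1/|\Omega|$. Condition (3) holds, and (5) gives $L=m^{O(1)}$.

For a uniform record, the number of indices with $o_j=w(\alpha_j)$ is binomial with parameters $M$ and $1/2$. By Hoeffding's inequality, at most $\exp(-0.08M)|\Omega|$ records are $w$-typical. A uniform choice among their singletons gives $\beta/\kappa\le\exp(-0.08M)$. Also $|\Lambda|\ge1/\delta$. For a false formula, Lemma 4 yields

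$$v_\infty\le\exp(-0.08M)+\exp(-M/600)+(2+50M)\delta.$$

This is at most $\varepsilon$ if we first choose $M$ large and then $\delta$ small. For a true formula, Lemma 3 gives $v_\infty\ge1-\varepsilon$. This proves hardness.

For membership in PSPACE, Corollary 2 reduces the problem to estimating $v_n$ to constant accuracy for some $n$ polynomial in $L$. Truncating to $O(H)$ periods changes $v_n$ by an arbitrarily small constant. Backward induction for the truncated problem can be evaluated depth first in polynomial space. □

### C.5 Proof of Corollary 3

Suppose that such $c$ and $q$ exist. Choose $\varepsilon$ with $c(1-\varepsilon)^2>2\varepsilon$. Given a quantified formula, build the instance of Theorem 2, part 3, and take $N=\max\{\lceil q(L)\rceil,n_\varepsilon\}$. This is polynomial in $m$.

Merlin sends a circuit of size $q(L+N)$. Arthur repeatedly simulates it for $T\le H$ periods, replacing any infeasible joint action by the all-passive one. He estimates $\gamma^T$ times the expected fraction of participants served, which is the normalized mean value of the policy.

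If the formula is true, Corollary 2 gives $v_N\ge(1-\varepsilon)^2$. Since a fairness measure never exceeds the mean, some circuit has normalized mean value above $2\varepsilon$. If the formula is false, every feasible policy has normalized mean value at most $v_\infty\le\varepsilon$. A constant number of simulations separates the two cases. Hence $\mathrm{PSPACE}\subseteq\mathrm{MA}$, and the reverse inclusion always holds. □
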